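# NONPARAMETRIC IDENTIFIABILITY OF A MULTIVARIATE MIXTURE WHEN THE AXES OF INDEPENDENCE ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

Consider $k$-variate data from a mixture whose coordinates become independent, within every class, after one unknown linear transformation. When the transformation is known, three coordinates with linearly independent class marginals identify any finite number $M$ of classes. We show that when it is unknown, $2M$ such coordinates are not enough, even if it is a rotation, no marginal is normal, and each coordinate classifies almost perfectly. In particular, with two classes and $k=3$ or $4$, any two mixing proportions are compatible with a single distribution of the data. For two classes this lower bound is sharp. If the marginals are continuous, five informative coordinates identify the proportion and both components, provided that coordinates on which the classes are normal with equal variances count together as one. No density or moment is needed. Under a first moment condition and mild further assumptions, the proportion, the transformation and the marginals can be estimated root-$n$ consistently.

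*Key words and phrases.* Conditional independence, identification, independent component analysis, latent class model, root-$n$ consistency, theta function.

## 1. Introduction and summary

When several diagnostic tests are applied to patients of unknown status, it is common to assume that the results are independent among the healthy and also among the diseased. Hall and Zhou (2003) showed that this assumption can replace a parametric model. Three informative tests determine the prevalence and all the class distributions, whereas two do not.

Test results are often correlated within classes, however. In their Section 2.3, Hall and Zhou suggested rescaling and rotating the data so as to remove correlation from both classes at once, and then treating the new coordinates as independent. The transformation was to come from earlier experience or from training data. We ask whether their theory survives when the transformation has to be learned from the unclassified sample.

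Suppose, then, that we observe copies of a $k$-vector $X=AS$, where $A$ is an unknown invertible matrix and

$$P(S\le s)=\pi\prod_{j=1}^kF_{j1}(s_j)+(1-\pi)\prod_{j=1}^kF_{j2}(s_j),\qquad 0<\pi<1. \tag{1.1}$$

The model with $M$ classes has $M$ products on the right-hand side.

Although $A$ adds only finitely many parameters to an infinite-dimensional problem, it changes the number of tests required. For $3\le k\le 2M$ we construct a distribution with two $M$-class representations, both satisfying the usual nondegeneracy conditions. When $M=2$ the two "diseases" can have any two prevalences and be statistically independent. Yet each is diagnosed almost without error by every coordinate in its own system of axes.

For two classes with continuous marginals, we prove that five informative tests remove the ambiguity, subject to a necessary convention for counting normal ones. Thus the threshold of three becomes exactly five. Root-$n$ consistency is then recovered as well, under the conditions of Theorem 3.3. For $M\ge3$ we establish only the lower bound, and we do not know whether $2M+1$ tests suffice.

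Section 2 sets out the assumptions and the estimator. The results are stated in Section 3 and proved in Section 4.

For known $A$, the theorem of Hall and Zhou has been developed by, among others, Hall, Neeman, Pakyari and Elmore (2005), Allman, Matias and Rhodes (2009) and Bonhomme, Jochmans and Robin (2016). Theorem 8 of Allman, Matias and Rhodes gives identifiability for every $M$ when $k\ge3$ and the $M$ marginals on each coordinate are linearly independent. Kanamori, Hirose and Yamamoto (2026) weaken the independence assumption, but use known axes and several observed mixtures.

With one class and unknown $A$, the model is that of independent component analysis; see Comon (1994). Kivva, Rajendran, Ravikumar and Aragam (2022) allow unknown transformations of mixtures with normal components. The closest work to ours is that of Zhu and Hunter (2019), who fit nonparametric mixtures with one unknown matrix per class and leave identifiability open. Our counterexample belongs to their model, and our positive results concern the submodel in which the matrices are equal.

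## 2. Methodology and assumptions

### 2.1. Counting the tests

Let $F$ be the distribution of $X$. A choice of $A$, $\pi$ and the $F_{jr}$ which produces $F$ is a *representation*. Its *axes* are the columns of $A$. Its *components* $P_1,P_2$ are the distributions of $X$ in the two classes, so that $F=\pi P_1+(1-\pi)P_2$.

Axis $j$ is *informative* if $F_{j1}\ne F_{j2}$. Irreducibility of the distribution of $S$, in the sense of Hall and Zhou, means that all axes are informative. An informative axis is a *normal shift* if $F_{j1}$ and $F_{j2}$ are normal with the same variance.

Any number of normal shifts can be rescaled and rotated into one normal shift together with uninformative axes. We therefore define the *effective number of tests*, $\kappa$, to be the number of informative axes, with all normal shifts counted together as one.

### 2.2. Estimation

Put $W=A^{-1}$, and fix the scale of $S$ by giving the rows of $W$ unit length. Let $\theta=(W,\pi,(F_{jr}))$, with no restriction on the marginals, and let $F_\theta$ be the corresponding distribution of $X$. Define

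$$\Delta(F,G)=\sup_{w,w'\in\mathbb R^k,\ s\in\mathbb R}\ \frac1{1+|w'|}\left|\int 1(w\cdot x\le s)\,e^{\mathrm i w'\cdot x}\,d(F-G)(x)\right|.$$

Given the empirical distribution $\widetilde F$ of $n$ independent observations, take any $\hat\theta$ for which

$$\Delta(\widetilde F,F_{\hat\theta})\le\inf_\theta\Delta(\widetilde F,F_\theta)+n^{-1}. \tag{2.1}$$

Like the estimator of Hall and Zhou, this is a minimum distance estimator. We use it to establish a rate and do not address its computation. Where measurability is in doubt, probabilities are outer probabilities.

## 3. Theoretical properties

### 3.1. Nonidentifiability with at most $2M$ tests

**THEOREM 3.1.** *Let $M\ge2$, $3\le k\le2M$, $0<p,q<1$ and $\varepsilon>0$. There exist a random $k$-vector $X$, a rotation $R$, and labels $J$ and $J'$, each taking all the values $1,\dots,M$ with positive probability, with the following properties.*

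(a) *The coordinates of $X$ are independent given $J$, and those of $RX$ are independent given $J'$.*

(b) *In both representations, every class marginal has a positive analytic density and is not normal, and the $M$ marginals on each axis are linearly independent.*

(c) *The events $J=1$ and $J'=1$ are independent, with probabilities $p$ and $q$.*

(d) *The label $J$ can be predicted from any one coordinate of $X$, and $J'$ from any one coordinate of $RX$, with error probability below $\varepsilon$.*

*The statement remains true if* (d) *is replaced by the requirement that all the class marginal densities be strictly log-concave.*

Taking $p\ne q$, both above $\frac12$, we see that even the largest mixing proportion cannot be estimated consistently. Property (b) combines the condition which identifies a mixture with known axes and the condition which identifies the axes of a single class. The theorem shows that no number of tests, fixed independently of $M$, makes this combination sufficient.

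### 3.2. Identifiability of the two-class model

**THEOREM 3.2.** *Let $F$ have a representation* (1.1) *in which every $F_{jr}$ is continuous. Assume that either*

(i) *$\kappa\ge5$, or*

(ii) *there are three informative axes $j$ for which $E\exp(t|S_j|)=\infty$ for some $t>0$.*

*Then every two-class representation of $F$ has the same proportion and the same components, up to interchange of the classes. If, in addition, at most one axis has both marginals normal, then the axes are unique up to order and nonzero scalar multiples.*

No condition is placed on the competing representation. By Theorem 3.1, five cannot be replaced by four in (i). Case (ii) shows that the extra two tests are needed only because of light tails: three informative tests with gamma, logistic or lognormal marginals are enough. The Appendix shows that in (i), neither continuity nor the convention on normal shifts can be dropped, however large $k$ may be.

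### 3.3. Properties of the estimator

Convergence is understood after a suitable interchange of classes and a suitable permutation and change of signs of the coordinates of $S$.

**THEOREM 3.3.** *Assume* (1.1) *with $k\ge5$ and $E|X|<\infty$. Suppose all marginals are continuous, all axes are informative, and at most one axis has both marginals normal. Then $\hat\pi$ and $\widehat W$ are strongly consistent, each $\widehat F_{jr}$ is strongly uniformly consistent, and*

$$|\hat\pi-\pi|+|\widehat W-W|=O_p(n^{-1/2}).$$

*If the marginals also have densities $f_{jr}$ with $(1+|s|)f_{jr}(s)$ bounded, then*

$$\sup_s|\widehat F_{jr}(s)-F_{jr}(s)|=O_p(n^{-1/2}).$$

The proof gives a simple explanation of the two thresholds. To first order, perturbing the marginals changes one factor of a product at a time, while perturbing the axes changes two. Perturbations of the two classes cannot cancel once $k>1+1$ in the first case, or $k>2+2$ in the second.

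## 4. Technical arguments

### 4.1. Proof of Theorem 3.1

We put Gaussian weights on a lattice which is a union of $M$ rectangular grids in two different ways. This is the classical source of theta function identities [Mumford (1983)]. For $M=2$ and $k=4$ it gives one of Jacobi's quartic identities. Our task is to control the two class labels.

*Step 1: The lattice.* Let $m_1=\dots=m_{k-1}=1$ and $m_k=2M-k+1$. Put $g=(\sqrt{m_1},\dots,\sqrt{m_k})^{\mathsf T}$, so that $|g|^2=2M$. For residues $r$ modulo $M$, define

$$\mathcal L_r=\prod_{j=1}^k\sqrt{m_j}\,(\mathbb Z+r/M),\qquad\mathcal L=\bigcup_r\mathcal L_r .$$

Let $R=I-gg^{\mathsf T}/M$. This is a reflection. Changing the sign of one row at the end of the proof makes it a rotation, without affecting the conclusions.

If $z\in\mathcal L$ then $g\cdot z$ is an integer, so $Rz=z-(g\cdot z)g/M$ lies in $\mathcal L$. Since $R^2=I$, we have $R\mathcal L=\mathcal L$.

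Let $Y$ take the value $z\in\mathcal L$ with probability proportional to $\exp\{-|z-\mu|^2/(2\sigma^2)\}$. Put $X=Y+\tau\xi$, where $\xi$ is an independent standard normal vector and $\tau>0$. Define the labels by $Y\in\mathcal L_{J-1}$ and $RY\in\mathcal L_{J'-1}$. Each $\mathcal L_r$ is a product set carrying product weights, and $RY$ has a distribution of the same form as $Y$, with centre $R\mu$. This proves (a).

Each class marginal is the convolution of a nondegenerate lattice distribution with a normal one. Its density is positive and analytic, and by Cramér's theorem it is not normal. The $M$ lattice distributions on an axis have disjoint supports, and convolution with a normal law is injective on finite signed measures. This proves (b).

*Step 2: The proportions.* Put $h=1/(2M)$ and

$$\mu_0=\bigl(\tfrac12,\ 2h-\tfrac12,\ h\sqrt{m_3},\dots,h\sqrt{m_k}\bigr)^{\mathsf T}.$$

Let $u$ be the distance from $r/M-h$ to $\mathbb Z$. Then $h\le u\le\frac12$, with $u=h$ exactly when $r$ is $0$ or $1$. The squared distance from $\mu_0$ to $\mathcal L_r$ equals

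$$(\tfrac12-u-h)^2+(\tfrac12-u+h)^2+(2M-2)u^2=2M(u-h)^2+\text{const}.$$

Minimizing coordinate by coordinate in $\mathcal L_0$ and $\mathcal L_1$, we find that exactly four points of $\mathcal L$ are nearest to $\mu_0$. With $e_j$ the $j$th unit vector, they are

$$0,\qquad e_1,\qquad g/M,\qquad g/M-e_2 .$$

Their images under $R$ are $0$, $e_1-g/M$, $-g/M$ and $-e_2$. Hence their labels $(J,J')$ are $(1,1)$, $(1,M)$, $(2,M)$ and $(2,1)$. Since $k\ge3$, the four points are affinely independent.

Take $\mu=\mu_0+\sigma^2\nu$, with $\nu$ in their three-dimensional span, and put

$$H_\sigma(\nu)=\bigl(P(J=1),\,P(J'=1),\,P(J=J'=1)\bigr).$$

As $\sigma\to0$, the law of $Y$ converges to the law on the four points with weights proportional to $e^{\nu\cdot z}$. By dominated convergence, this holds in total variation and uniformly for bounded $\nu$. Thus $H_\sigma\to H_0$ locally uniformly. Here $H_0$ is a homeomorphism onto the open set of triples arising from strictly positive $2\times2$ probability tables.

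That set contains a closed ball centred at $\eta_0=(p,q,pq)$. For small $\sigma$, the continuous map $\eta\mapsto\eta_0+\eta-H_\sigma(H_0^{-1}\eta)$ takes the ball into itself. Brouwer's theorem gives a $\nu$ with $H_\sigma(\nu)=\eta_0$, which is (c).

*Step 3: The smoothing.* The labels do not depend on $\tau$. On each axis, the grids of different classes are at least $1/M$ apart, so (d) holds for small $\tau$.

The second derivative of the logarithm of a class marginal density of $X_j$ is

$$-\tau^{-2}+\tau^{-4}\operatorname{var}(Y_j\mid X_j=x,J).$$

For $\tau\ge\sigma$, the conditional law here has Gaussian weights on a fixed grid, with scale in $[\sigma/\sqrt2,\sigma]$. Its variance is continuous in the scale and centre, and periodic in the centre, so it is bounded. The displayed expression is therefore negative for all $x$ when $\tau$ is large. The same argument applies to $RX$. ∎

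### 4.2. Blocks and tails

In Sections 4.2–4.4, $X=AS=BT$ are two representations of $F$, each with two classes, and the first has continuous marginals. Every nonzero linear form in $X$ then has a continuous distribution, so the second has continuous marginals too. Write $T=CS$, and let $u_j$ and $v_l$ be the columns of $A$ and $B$. Thus $u_j=\sum_lC_{lj}v_l$.

**LEMMA 4.1.** *If a set of $u_j$'s and a set of $v_l$'s span the same space, then so do the complementary sets.*

*Proof.* Renumber so that both sets are indexed by $I$. Then $T_{I^c}$ is an invertible linear function of $S_{I^c}$. For $l\in I$, write $T_l=V_1+V_2$, where $V_1$ and $V_2$ are linear forms in $S_I$ and $S_{I^c}$, respectively. We must show that the form $V_2$ is zero.

Let $\alpha_1,\alpha_2$ be the characteristic functions of $V_1$ in the classes of the first representation. Let $\gamma_1,\gamma_2$ be those of $T_l$ in the classes of the second. Computing $E(e^{\mathrm itT_l}\mid S_{I^c})$ in two ways gives, almost surely and for all $t$,

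$$e^{\mathrm itV_2}\{p\alpha_1(t)+(1-p)\alpha_2(t)\}=q\gamma_1(t)+(1-q)\gamma_2(t), \tag{4.1}$$

where $p$ and $q$ are the conditional class probabilities.

If $V_2$ is not the zero form, its distribution is continuous. We can then choose five outcomes satisfying (4.1) at which its values $\tau_1,\dots,\tau_5$ are linearly independent over the rationals. Near $t=0$, the five functions $e^{\mathrm it\tau_1},\dots,e^{\mathrm it\tau_5}$ are rational functions of $\alpha_1,\alpha_2,\gamma_1,\gamma_2$. Five rational functions of four variables satisfy a nontrivial polynomial relation. This contradicts the linear independence of exponentials with distinct frequencies. ∎

After renumbering, $C$ is block diagonal, with square blocks which cannot be split further. The components of both representations factorize over the blocks. By Lemma 4.1:

> (∗) Within a block, no nonempty proper subset of the $u_j$'s spans the same space as a subset of the $v_l$'s.

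In particular, if a block has size at least two, then every column of it and of its inverse has at least two nonzero entries.

The next lemma adapts a familiar device, in which independence of linear forms is used to produce moments; compare Lancaster (1960).

**LEMMA 4.2.** *For a block of size at least two, there are $\gamma>1$ and $c>0$ such that $P(|S_j|>t)\le\exp(-ct^\gamma)$ for all $j$ in the block and all large $t$. The same holds for the $T_l$.*

*Proof.* Restrict attention to the block, and put $D=C^{-1}$. Let

$$\phi_j(t)=-\log P(|S_j|>t),\qquad\psi_l(t)=-\log P(|T_l|>t),\qquad\phi=\min_j\phi_j,$$

allowing the value $+\infty$. Choose $K$ such that $\max_i|S_i|\le K$ has probability at least $\frac12$ in each class, and let $0<\eta<1$.

The event that $|S_j|>t$ and $|S_i|\le K$ for all $i\ne j$ has probability at least $\frac12P(|S_j|>t)$. For large $t$, it implies $|T_l|>\eta|C_{lj}|t$ for every $l$ with $C_{lj}\ne0$. By the second representation, the probability that these inequalities all hold is at most a constant times the product of their probabilities. Hence

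$$\phi_j(t)\ge\sum_l\psi_l(\eta|C_{lj}|t)-\text{const},$$

where terms with zero coefficient are omitted. Combining this with the symmetric inequality, we obtain, for some $K'\ge0$ and all large $t$,

$$\phi_j(t)\ge\sum_{i,l}\phi(\omega_{jil}\,t)-K',\qquad\omega_{jil}=\eta^2\min(1,|D_{il}C_{lj}|).$$

Now $\sum_lD_{jl}C_{lj}=1$, and by (∗) there is also a nonzero term with $i\ne j$. Thus each sum has at least two terms. Moreover, we can choose $\eta<1$ and $\gamma>1$ so that $\sum_{i,l}\omega_{jil}^\gamma\ge1$ for every $j$. The function $\phi^*=\phi-K'$ satisfies

$$\phi^*(t)\ge\min_j\sum_{i,l}\phi^*(\omega_{jil}\,t),\qquad t\ge t_0, \tag{4.2}$$

for some $t_0$.

Let $\omega_-$ and $\omega_+<1$ be the smallest and largest nonzero weights. Enlarge $t_0$ so that $\phi^*(\omega_-t_0)\ge1$. Then $\phi^*(t)\ge(t/t_0)^\gamma$ on $[\omega_-t_0,t_0]$. By (4.2) and induction on $n$, this bound extends to $[\omega_-t_0,\omega_+^{-n}t_0]$ for every $n$. The assertion for $T$ follows by symmetry. ∎

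In such a block, therefore, all class marginals have moment generating functions which are entire and of finite order. We use two classical facts about these functions. By Hadamard's theorem, one which has no zero is the exponential of a polynomial. By Marcinkiewicz's theorem, its distribution is then normal. See Lukacs (1970).

### 4.3. Zeros of a sum of two products

Let $x_1,\dots,x_m$ be linear coordinates on $\mathbb C^m$. Let $a=\prod a_j(x_j)$ and $b=\prod b_j(x_j)$, where the factors are entire, of finite order and not identically zero. Such a product can vanish identically on an affine subspace only if some $x_j$ is constant there and equal to a zero of the corresponding factor.

Write $\rho_j$ for the logarithmic derivative of $b_j/a_j$. Call $j$ informative if $\rho_j\not\equiv0$, and let $N$ be the set of $j$ for which $\rho_j$ is not constant. Define the space of linear forms

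$$U(a,b)=\operatorname{span}\Bigl\{x_j\ (j\in N),\ \ \sum_{j\notin N}\rho_jx_j\Bigr\}.$$

It contains the differential of $\log(b/a)$ at every point where $ab\ne0$. Call the pair $(a,b)$ *curved* if $N$ is nonempty and at least three indices are informative. A pair which is not curved has $\dim U(a,b)\le2$.

**LEMMA 4.3.** *Suppose $b/a$ is constant on an affine subspace $L$ of codimension $e$, on which $ab\not\equiv0$. Then $\dim U(a,b)\le2e$. If $e=1$ and $b/a$ is not constant on $\mathbb C^m$, then $(a,b)$ is not curved, and the linear form defining $L$ belongs to $U(a,b)$.*

*Proof.* Let $L_0$ be the direction space of $L$, and let $I$ be the set of $j$ for which $x_j$ is constant on $L$. Put $N'=N\setminus I$ and $\lambda=\sum_{j\notin N\cup I}\rho_jx_j$. Let $\delta=1$ if $\lambda\ne0$, and $\delta=0$ otherwise.

Choose a point of $L$ at which $ab\neq0$, $\rho_j'(x_j)\ne0$ for $j\in N'$, and $\rho_j(x_j)\ne0$ for informative $j\notin I$. Differentiating $\log(b/a)$ once and twice there gives, for $w\in L_0$,

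$$\sum_{j\in N'}\rho_j(x_j)w_j+\lambda(w)=0,\qquad\sum_{j\in N'}\rho_j'(x_j)w_j^2=0.$$

A nondegenerate quadratic form in $|N'|$ variables cannot vanish on a subspace of dimension above $|N'|/2$. So the image of $L_0$ under $w\mapsto(w_I,w_{N'},\lambda(w))$ has dimension at most $|N'|/2$. The image of $\mathbb C^m$ has dimension $|I|+|N'|+\delta$. Therefore

$$e\ge|I|+\tfrac12|N'|+\delta. \tag{4.3}$$

Since $\dim U(a,b)\le|I|+|N'|+\delta$, the first assertion follows.

Now let $e=1$. If $I=\{j\}$, then (4.3) shows that $j$ is the only informative index, and both conclusions follow. If $I$ is empty, then (4.3) shows that either $N$ is empty or at most two indices are informative. In this case the differential of $\log(b/a)$ at the chosen point is a nonzero element of $U(a,b)$ which annihilates $L_0$. ∎

**LEMMA 4.4.** *Let $(a,b)$ be curved, and let $\mathcal H$ be a closed set which is a countable union of hyperplanes. Then $a+b$ vanishes on a smooth piece $Z$ of complex hypersurface, disjoint from $\mathcal H$, such that the linear forms defining the tangent hyperplanes of $Z$ span $U(a,b)$.*

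*Proof.* Let $1,2,3$ be informative. On the set where $a_1b_1\rho_1$ is finite and nonzero and $a_1b_1\neq0$, the function $b_1/a_1$ omits at most countably many values, by Picard's theorem. The function $-\prod_{j\ge2}a_j/b_j$ takes an open set of values at points where its factors and $\rho_2,\rho_3$ are finite and nonzero. So there is a point where $b/a=-1$, $ab\ne0$ and $\rho_1\rho_2\rho_3\ne0$.

Near this point, the zero set of $a+b$ is a graph over a polydisc in $(x_2,\dots,x_m)$. By Lemma 4.3, no open part of the graph lies in a hyperplane. By Baire's theorem, we may pass to a smaller polydisc whose graph $Z$ avoids $\mathcal H$.

The forms defining the tangent hyperplanes lie in $U(a,b)$. Suppose they all annihilate $w$, so that $\sum_jw_j\rho_j(x_j)=0$ on $Z$. The differential of this sum is then a multiple of that of $\log(b/a)$. That is, for some function $\nu$ on $Z$,

$$w_j\rho_j'(x_j)=\nu\,\rho_j(x_j),\qquad1\le j\le m.$$

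The cases $j=2$ and $j=3$ show that $\nu$ is a function of $x_2$ alone and also of $x_3$ alone. Hence it is constant.

If $\nu\ne0$, then $\rho_2$ is a nonzero multiple of $\exp(\nu x_2/w_2)$, and $b_2/a_2$ has infinite order. This is impossible for a quotient of entire functions of finite order. Thus $\nu=0$. No $x_j$ is constant on $Z$, so $w_j=0$ for $j\in N$, and then $\sum_{j\notin N}\rho_jw_j=0$. Therefore all of $U(a,b)$ annihilates $w$, as required. ∎

### 4.4. Proof of Theorem 3.2

Call a block informative if it contains an informative axis of the first representation. Within a block of size $m\ge2$, let $x$ and $y$ be the arguments of the moment generating functions of $S$ and $T$, related by $x=C^{\mathsf T}y$. Property (∗) applies to the linear forms $x_j$ and $y_l$. In particular, a product in the $y$ coordinates cannot vanish identically on a hyperplane $x_j=\text{const}$.

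*Step 1: Two or more informative blocks.* Suppose the two representations differ in their proportions or components, under either labelling. We show that there are then exactly two informative blocks and that $\kappa\le4$. We begin with the argument behind Theorem 4.1 of Hall and Zhou (2003).

Let $G$ be a union of blocks containing some, but not all, of the informative ones. Use a superscript $G$ for marginal laws on these coordinates. As $\mathcal B$ ranges over Borel sets in the other coordinates, the measures $F(\cdot\times\mathcal B)$ span the two-dimensional space generated by $P_1^G$ and $P_2^G$. If $Q_1,Q_2$ are the competing components, then $Q_1^G,Q_2^G$ must be a basis of this space.

If this basis were $P_1^G,P_2^G$ in some order, comparison of coefficients in $F(\cdot\times\mathcal B)$ would show that the proportions and components agree. Hence, for some $r$,

$$Q_r^G=\lambda P_1^G+(1-\lambda)P_2^G,\qquad\lambda\notin\{0,1\}. \tag{4.4}$$

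If $G$ consisted of two informative blocks, the right-hand side would not factorize over them, whereas the left-hand side does. So there cannot be three informative blocks.

Now let $G$ be either of the two informative blocks. We claim that its effective number of tests is at most two. We may assume that its size is at least two. Taking moment generating functions in (4.4) and absorbing constants gives $c=a+b$, where $a,b$ are products in $x$ and $c$ is a product in $y$.

The zeros of $c$ form a countable union of hyperplanes, so Lemma 4.4 shows that $(a,b)$ is not curved. Thus either at most two axes of $G$ are informative, or $N$ is empty. In the latter case $a_j$ and $b_j$ have the same zeros. A zero would make $c$ vanish on a hyperplane $x_j=\text{const}$, so there are none, and every informative axis of $G$ is a normal shift. This proves the claim, and so $\kappa\le4$.

Under (ii), Lemma 4.2 shows that the three axes in question are blocks of size one. There are then three informative blocks, and uniqueness follows. Under (i), it remains to treat the case of one informative block.

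*Step 2: One informative block.* It suffices to prove that the proportions and components agree on this block. Comparison of coefficients, as above, then gives agreement on the other coordinates. The block has size $m\ge\kappa\ge5$, and its moment generating function is

$$a+b=c+d,$$

where $a,b$ are products in $x$ and $c,d$ are products in $y$, with the proportions absorbed. Put $U=U(a,b)$ and $U'=U(c,d)$. We first show that both spaces have dimension at least five.

Suppose $a_j$ and $b_j$ have a common zero $\zeta$. Then $d/c=-1$ on the hyperplane $x_j=\zeta$, whereas $d/c>0$ at the origin. Lemma 4.3 gives the implication

$$a_j,b_j\text{ have a common zero}\quad\Longrightarrow\quad x_j\in U'\text{ and }(c,d)\text{ is not curved}. \tag{4.5}$$

A common zero exists whenever $j\notin N$ is informative and not a normal shift. Indeed, the two marginals are then translates of one nonnormal law.

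If $N$ were empty, there would be at least four such $j$, and (4.5) would give both $\dim U'\ge4$ and $\dim U'\le2$. So $(a,b)$ is curved. By Lemma 4.4, $c+d$ has zeros at which $cd\ne0$, and hence $d/c$ is not constant.

Apply Lemma 4.4 again, with $\mathcal H$ containing the zeros of $cd$ and the critical points of $d/c$. On the resulting hypersurface, $d/c=-1$ and its differential does not vanish. Consequently $U\subseteq U'$.

Together with (4.5), this shows that $U'$ contains $\sum_{j\notin N}\rho_jx_j$, and contains $x_j$ for every informative $j$ which is not a normal shift. Thus $\dim U'\ge\kappa\ge5$, and $(c,d)$ is curved.

By (4.5), no $a_j$ and $b_j$ have a common zero. Every informative $j\notin N$ is therefore a normal shift, and $\dim U=\kappa\ge5$. By the symmetric form of (4.5), no $c_l$ and $d_l$ have a common zero. Lemma 4.3 now gives:

> (∗∗) The ratio $d/c$ is not constant on any affine subspace of codimension at most two on which $cd\not\equiv0$. The same holds for $b/a$, with $ab$ in place of $cd$.

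From here on, the two representations play symmetric roles.

*Step 3: The products $a$ and $b$ have no common zero.* We restrict the identity to a subspace on which one factor of each product vanishes. This idea is used for products of linear forms by Dvir and Shpilka (2007) and Kayal and Saraf (2009).

A common zero would give $a_i(\zeta)=b_j(\zeta')=0$, with $i\ne j$ by Step 2. Then $c+d=0$ on $L=\{x_i=\zeta,\ x_j=\zeta'\}$. By (∗∗), both $c$ and $d$ vanish identically on $L$. So some factors $c_l$ and $d_{l'}$ vanish there, with $y_l$ and $y_{l'}$ constant on $L$, and $l\neq l'$ by Step 2. Hence $y_l,y_{l'}$ span the same space as $x_i,x_j$, contrary to (∗).

Likewise, $c$ and $d$ have no common zero. It follows that either all zeros of $cd$ come from a single coordinate, or one of $c,d$ has no zero.

*Step 4: None of the four products has a zero.* Suppose that $b$ vanishes on $H=\{x_j=\zeta\}$. On $H$ we have $c+d=a$, and by Step 3 this function has no zero there. By (∗), no $y_l$ is constant on $H$.

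Suppose first that all zeros of $cd$ come from $y_1$. Choose $\zeta'$ with $c_1(\zeta')d_1(\zeta')\ne0$. On $H\cap\{y_1=\zeta'\}$, the function $d/c$ is entire and omits $0$ and $-1$. By Picard's theorem it is constant, contrary to (∗∗).

Otherwise we may suppose that $c$ has no zero. On $H$ we then have

$$d/c=a/c-1=e^h-1,$$

where $h$ is a polynomial. By (∗∗), $h$ is not constant.

For each of the infinitely many numbers $\omega$ with $e^\omega=1$, choose a point of $H$ where $h=\omega$. Some factor of $d$ vanishes at this point, and hence on a hyperplane of $H$ through it. By continuity, $h=\omega$ throughout that hyperplane. These hyperplanes are disjoint, so they are parallel.

A polynomial which is constant on each of infinitely many parallel hyperplanes is constant on every hyperplane parallel to them. Choosing one on which $e^h\ne1$ contradicts (∗∗).

By symmetry, none of $a,b,c,d$ has a zero. All four components on the block are therefore nonsingular normal distributions, and the first two are distinct. Finite mixtures of multivariate normal distributions are identifiable [Yakowitz and Spragins (1968)], so $\{a,b\}=\{c,d\}$.

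*Step 5: The axes.* We may now take $Q_r=P_r$. The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then each variable appearing in both is normal [see Comon (1994)]. By (∗), every axis in a block of size at least two therefore has both marginals normal. If at most one axis has this property, all blocks have size one. ∎

### 4.5. Proof of Theorem 3.3

*Step 1: The empirical distance.* Indicators of half-spaces form a Donsker class. The functions $g_w(x)=e^{\mathrm iw\cdot x}/(1+|w|)$ are bounded by $\varepsilon$ when $|w|>1/\varepsilon$, and satisfy

$$|g_w(x)-g_{w'}(x)|^2\le\text{const}\,|w-w'|(1+|x|).$$

Since $E|X|<\infty$, their real and imaginary parts have polynomial $L^2(F)$ bracketing numbers, and so form Donsker classes. Products of uniformly bounded Donsker classes are Donsker [van der Vaart and Wellner (1996), Section 2.10]. By (2.1), $\Delta(F_{\hat\theta},F)$ therefore tends to zero almost surely and is $O_p(n^{-1/2})$.

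It now suffices to consider an arbitrary deterministic sequence $\theta_n$ with $\Delta_n=\Delta(F_{\theta_n},F)\to0$. We show that it converges to $\theta$, with errors of order $\Delta_n$.

*Step 2: Consistency.* Characteristic functions converge, so $F_{\theta_n}\to F$ weakly. Pass to a subsequence along which $W_n\to W_\infty$ and $\pi_n$ converges. The marginals of any class with positive limiting weight are tight, and we may assume that they converge too. The law of $W_\infty X$ is then a mixture of at most two product laws.

If $W_\infty$ were singular, a nontrivial linear combination of independent coordinates would vanish within a class. One of those coordinates would be constant in that class. This is impossible, because the rows of $W_\infty$ have unit length and nonzero linear forms in $X$ have no atoms.

The limit is thus a representation of $F$, a single product being regarded as two equal components. Since $\kappa=k\ge5$, Theorem 3.2 identifies it with $\theta$, up to the finitely many relabellings allowed. Weak convergence to a continuous distribution function is uniform, so consistency follows.

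*Step 3: The proportion and the axes.* Write $W_nA=H_n(I+\Gamma_n)$, where $H_n$ is diagonal and $\Gamma_n$ has zero diagonal. Then $\Gamma_n\to0$, and the normalization of the rows gives $H_n-I=O(|\Gamma_n|)$.

Let $\chi$ be the characteristic function of $S$, and let $\alpha_j,\beta_j$ be those of $F_{j1},F_{j2}$. On an interval about zero where none of the marginal characteristic functions vanishes, put

$$\psi_{j1}=\alpha_j'/\alpha_j-\alpha_j'(0),\qquad\psi_{j2}=\beta_j'/\beta_j-\beta_j'(0).$$

No $\psi_{jr}$ vanishes identically, and $\psi_{jr}(t)/t$ is constant only if $F_{jr}$ is normal. Choose a finite set $\mathcal T$ containing:

- zero and, for each $j$, a point where $\alpha_j\ne\beta_j$;
- for each marginal, a point of the interval where $\psi_{jr}\ne0$;
- for each nonnormal marginal, two nonzero points of the interval where $\psi_{jr}(t)/t$ takes different values.

Consider the finite-dimensional map with values

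$$\Psi(t)=\tilde\pi\prod_j\tilde\alpha_j(t_j)+(1-\tilde\pi)\prod_j\tilde\beta_j(t_j)-\chi(t+\Gamma^{\mathsf T}t),\qquad t\in\mathcal T^k.$$

Its arguments are $\Gamma$, $\tilde\pi$, and vectors $\tilde\alpha_j,\tilde\beta_j\in\mathbb C^{\mathcal T}$ equal to $1$ at zero. It is continuously differentiable and vanishes at the true values.

Take as arguments $\Gamma_n$, $\pi_n$ and the class characteristic functions of the coordinates of $Y=H_n^{-1}W_nX$ under $F_{\theta_n}$. These converge to the true values, and the value of the map is $O(\Delta_n)$. It is therefore enough to show that the derivative at the true values is injective.

Denote increments by dots. The derivative is $\Psi_1+\Psi_2$, where

$$\Psi_1=\dot\pi\prod_l\alpha_l+\pi\sum_j\dot\alpha_j\prod_{l\ne j}\alpha_l-\pi\sum_{i\ne j}\dot\Gamma_{ij}\,t_i\,\alpha_j'\prod_{l\ne j}\alpha_l,$$

and $\Psi_2$ is the analogous expression for the second class.

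For each $j$, extend $\alpha_j,\beta_j$ to a basis of $\mathbb C^{\mathcal T}$. In the resulting tensor basis, $\Psi_1$ involves only elements with at least $k-2$ factors $\alpha_j$. Similarly, $\Psi_2$ involves only elements with at least $k-2$ factors $\beta_j$. Since $2(k-2)>k$, no element is of both kinds. Hence $\Psi_1+\Psi_2=0$ forces $\Psi_1=\Psi_2=0$.

Evaluation at $t=0$ gives $\dot\pi=0$. Next set all coordinates other than $i$ and $j$ to zero, divide each $\Psi_r$ by the characteristic function of its class, and take the mixed difference at the origin. This gives

$$\dot\Gamma_{ij}\,\frac{\psi_{jr}(t_j)}{t_j}+\dot\Gamma_{ji}\,\frac{\psi_{ir}(t_i)}{t_i}=0,\qquad r=1,2,$$

for nonzero $t_i,t_j\in\mathcal T$ in the interval. One of the two axes, say $j$, has a nonnormal marginal. Varying $t_j$ gives $\dot\Gamma_{ij}=0$, and then $\dot\Gamma_{ji}=0$. Finally, points with one nonzero coordinate give $\dot\alpha_j=\dot\beta_j=0$.

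Thus $\pi_n-\pi$, $W_n-W$ and the errors in the class characteristic functions on $\mathcal T$ are all $O(\Delta_n)$.

*Step 4: The marginals.* Fix $i\ne j$, and $t^*\in\mathcal T$ with $\alpha_i(t^*)\ne\beta_i(t^*)$. For $t\in\{0,t^*\}$, the expectations of

$$1\{(W_nX)_j\le s\}\,e^{\mathrm itY_i}$$

under $F_{\theta_n}$ and $F$ differ by $O(\Delta_n)$, uniformly in $s$.

Under $F$, replacing $Y_i$ by $S_i$ and $(W_nX)_j$ by $S_j$ changes the expectation by $O(\Delta_n)$, again uniformly in $s$. For the terms involving $\Gamma_n$, this follows from the first moment condition, conditional independence and boundedness of $f_{jr}$. For the scale factor in $H_n$, it follows from boundedness of $|s|f_{jr}(s)$.

Using Step 3, and writing $F_{jr,n}$ for the marginals in $\theta_n$, we obtain

$$\pi\alpha_i(t)\{F_{j1,n}(s)-F_{j1}(s)\}+(1-\pi)\beta_i(t)\{F_{j2,n}(s)-F_{j2}(s)\}=O(\Delta_n).$$

The two values of $t$ give a nonsingular linear system whose matrix does not depend on $s$ or $n$. Solving it completes the proof. ∎

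## APPENDIX

**Role of the conditions in Theorem 3.2(i).** In both examples $k\ge5$ is arbitrary, and $J,J'$ take the values $0$ and $1$ with any prescribed positive marginal probabilities.

*Normal shifts cannot be counted separately.* Let $J$ and $J'$ be dependent, and put $X=Je_1+J'e_2+\xi$, with $\xi$ an independent standard normal vector. Take as axes $e_2$ and an orthonormal basis of $e_2^\perp$ having no member orthogonal to $e_1$. The corresponding coordinates are independent given $J$, and all $k$ are informative. Exchanging $e_1$ and $e_2$ gives a representation of the same kind with label $J'$. Both representations are irreducible, but $\kappa=2$.

*Continuity cannot be dropped.* Let $J,J',\xi_2,\dots,\xi_k$ be independent, with the $\xi_j$ continuous and nonnormal. Put

$$X_1=J-J',\qquad X_j=J+\xi_j\quad(j\ge2).$$

These coordinates are independent given $J$. The coordinates $X_1$ and $X_j-X_1=J'+\xi_j$, for $j\ge2$, are independent given $J'$. Both representations have $\kappa=k$. Hence a single discrete test can destroy identifiability when the axes are unknown, although discrete tests cause no difficulty when they are known.
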